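# Causal Discovery from Misaligned Time Series: Can Constraint-Based and Noise-Based Steps Replace Temporal Priority?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid methods for causal discovery from time series orient lagged edges by temporal priority, which presupposes synchronized clocks. This paper asks whether temporal priority can be dropped, when each series has an unknown clock offset and the series may form feedback loops. Under the assumptions of Bystrova et al. (2023) it cannot: we construct two adjacency faithful, identifiable additive noise models that have the same recorded distribution and opposite summary causal graphs. Either half of the hybrid can, however, be strengthened to replace the clocks. On the constraint-based side, all graphs with the same skeleton and v-structures admit one common realignment. Meek's conjecture also holds for these infinite periodic graphs, so a greedy search finds that realignment. On the noise-based side, three classes of additive noise models, including nonlinear models with Gaussian noise, remain identifiable with no faithfulness assumption.

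## 1 Introduction

Time series collected by different devices are often recorded with different delays. An effect can then carry an earlier timestamp than its cause, and a method that trusts the timestamps may reverse edges or report feedback that does not exist.

Bystrova et al. (2023) proposed two classes of hybrid algorithms, NBCB and CBNB. Both prune edges with conditional independence tests, orient instantaneous edges with a noise-based step, and orient all other edges by temporal priority. They need only adjacency faithfulness, and they allow cycles between series. Two of their case studies start from misaligned data, which are resampled onto a common grid. Resampling does not remove a delay in the timestamps themselves.

A noise-based step can orient edges without looking at time. This suggests a question: *do the guarantees of the hybrids need temporal priority at all, or can their two steps resynchronize the series?*

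The theory of finite graphs does not answer this. Its identifiability proofs, and the proof of Meek's conjecture, remove sinks one by one. With synchronized clocks, all candidate graphs can be cut at the same instant, which creates sinks. With unknown offsets, two candidates need not have any such common cut.

The contributions are as follows:

- The assumptions of NBCB and CBNB do not identify the summary causal graph when one clock may be off by one step (Theorem 1).
- The skeleton and the v-structures determine a realignment under which temporal priority holds (Theorem 2). Adding orientation faithfulness therefore restores identifiability.
- Meek's conjecture holds for misaligned time series (Theorem 3). This gives a correct greedy realignment algorithm.
- Three classes of additive noise models are identifiable under unknown offsets, with feedback and without faithfulness (Theorem 4).

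Section 2 sets up the model and Section 3 reviews earlier work. Section 4 states the results, which Sections 5 and 6 discuss. Proofs are in Appendix A.

## 2 Background

There are $d$ series. The nodes are $\mathbb V=\{1,\dots,d\}\times\mathbb Z$, and $X_{(i,t)}$ is the value of series $i$ with *recorded* time $t$. Its true time is $t+s_i$, for an unknown $s\in\mathbb Z^d$. Let $T(i,t)=(i,t+1)$.

A *link* is an edge together with all its translates under $T$. A *periodic graph* is a finite union of links. We write $\mathrm{Pa}(v)$ for the parents of $v$ and $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$ for its family. Every node counts as its own ancestor and descendant.

**Definition 1 (Alignment).** An *alignment* of a periodic graph is a vector $s\in\mathbb Z^d$ such that $t+s_i\le t'+s_j$ for every edge $(i,t)\to(j,t')$. A periodic graph is *admissible* if it is acyclic and has an alignment.

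Admissible graphs are thus the usual full-time causal graphs, seen through offset clocks. The *summary causal graph* (SCG) has an edge $i\to j$ when some link goes from series $i$ to series $j$. It does not depend on the offsets and may have cycles.

A *timing* is an injective map $\tau:\mathbb V\to\mathbb R$ with $\tau(Tv)=\tau(v)+1$. It is a timing *of* $\mathcal G$ if it increases along every edge of $\mathcal G$. Any two timings differ by a bounded function.

A periodic graph is admissible exactly when it has a timing. Indeed, $\lfloor\tau\rfloor$ gives an alignment. Conversely, an alignment $s$ and a causal order $\pi$ of the edges it makes instantaneous give the timing $t+s_i+\pi(i)/(d+1)$.

### 2.1 Assumptions

The first assumption is made throughout. It expresses causal sufficiency, the causal Markov condition and consistency throughout time.

**Assumption 1.** The process is stationary and its causal graph $\mathcal G$ is admissible. Each variable is independent of its non-descendants given its parents.

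A *v-structure* is a path $u\to w\leftarrow v$ with $u,v$ non-adjacent. We use three forms of faithfulness, the first two from Ramsey et al. (2006).

- *Adjacency faithfulness:* adjacent variables are dependent given any set of other variables.
- *Orientation faithfulness:* for a path $u-w-v$ with $u,v$ non-adjacent, any finite set that makes $X_u$ and $X_v$ independent omits $w$ if the path is a v-structure, and contains $w$ otherwise.
- *Faithfulness:* for finite sets, conditional independence is equivalent to d-separation in $\mathcal G$.

**Definition 2 (Additive noise model, ANM).** The process follows an ANM on an admissible graph if
$$X_v=f_v(X_{\mathrm{Pa}(v)})+\xi_v ,$$
where $f_v$ depends on each argument and $\xi_v$ is non-degenerate and independent of the non-descendants of $v$. The function and the noise law are the same along each series.

The ANM is *irreversible* if the following holds for every edge $u\to v$ and every finite set $\mathbb S$ of non-descendants of $v$ with $\mathrm{Pa}(v)\setminus\{u\}\subseteq\mathbb S$ and $u\notin\mathbb S$: no measurable $g$ makes $X_u-g(X_v,X_{\mathbb S})$ independent of $X_v$ given $X_{\mathbb S}$.

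Ordering the nodes by a timing shows that the noises are jointly independent. Irreversibility is the condition defining the *identifiable functional model classes* of Peters et al. (2011), specialized to additive noise.

### 2.2 Moves between causal graphs

Write $\mathcal G\le\mathcal H$ if every d-separation of finite sets in $\mathcal H$ also holds in $\mathcal G$. An edge $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Fa}(u)$.

**Definition 3 (Moves).** An *addition* adds one link, provided the result is admissible. A *covered reversal* reverses the link of a covered edge.

A covered edge may be lagged. Reversing it then amounts to resetting a clock.

## 3 Related works

### 3.1 Literature review

*Unknown delays.* The closest work is the conference paper of Peters et al. (2013). It proves identifiability under unknown delays when the process is faithful, every series causes itself, and the SCG is otherwise acyclic. As I recall, its authors also expected an analogue for identifiable functional model classes. Theorem 1 shows that this analogue fails in general. The positive results below need neither self-causes nor an acyclic SCG. Recent work on orientation in time series (Loranchet and Assaad, 2025; Reale et al., 2026) takes temporal priority as given. Shifting the series of a periodic graph is known in circuit design as retiming (Leiserson and Saxe, 1991).

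*Greedy search.* For finite graphs, the conjecture of Meek (1997) was proved by Chickering (2002), with another proof by Peña (2011). It underlies the greedy permutation search of Solus et al. (2021), which Algorithm 1 adapts. Our proof uses the arc reversal of Shachter (1986), and Chickering's idea of selecting a child through an earliest descendant. The new points are a choice of edge that requires no sink, and a proof that all its translates can be reversed together.

*Noise-based approaches.* Peters et al. (2011, 2014) treat finite graphs, and Proposition 1 is their argument. The linear case of Theorem 4 is close to known results on non-Gaussian processes and the direction of time (Chan et al., 2006; Peters et al., 2009; Bauer et al., 2016), and is included for completeness. Rolland et al. (2022) use second derivatives of the log-density to find sinks in finite Gaussian ANMs. Here a curvature inequality replaces their equality.

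### 3.2 Details on the results used

- **K1** (Verma and Pearl, 1990). Finite DAGs with the same skeleton and v-structures have the same d-separations.
- **K2** (Lauritzen et al., 1990). In a finite DAG, $\mathbb S$ d-separates $\mathbb A$ from $\mathbb B$ if and only if it separates them in the moral graph on the ancestors of $\mathbb A\cup\mathbb B\cup\mathbb S$. The moral graph joins any two nodes of a common family.
- **K3** (Andersson et al., 1997). The essential graph of a finite DAG, in which an edge is undirected when equivalent DAGs disagree on it, has no partially directed cycle.
- **K4** (Darmois–Skitovich; see Kagan et al., 1973). If $A,B$ are independent, $aA+bB$ is independent of $a'A+b'B$, and $aa'\ne0$, then $A$ is Gaussian or constant.
- **K5** (Bystrova et al., 2023, Theorem 1). Suppose Assumption 1, temporal priority and adjacency faithfulness hold, and the model is in an identifiable functional model class. Given perfect independence information, NBCB returns the true graph.

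K1 and K2 extend to infinite graphs and sets. A connecting path of either kind, together with the children and directed paths that certify it, lies in a finite induced subgraph, where the finite result applies.

## 4 Hybrids without temporal priority

### 4.1 Adjacency faithfulness is not enough

Take two series $Y,Z$ and the graphs
$$\begin{aligned}
\mathcal G&:\quad Y_{t-1}\to Y_t,\quad Z_{t-1}\to Z_t,\quad Y_t\to Z_t,\quad Y_t\to Z_{t+1},\\
\mathcal H&:\quad Y_{t-1}\to Y_t,\quad Z_{t-1}\to Z_t,\quad Y_t\leftarrow Z_t,\quad Y_t\leftarrow Z_{t+1}.
\end{aligned}$$
In $\mathcal G$, the series $Y$ drives $Z$ and the clocks may be correct. In $\mathcal H$, the series $Z$ drives $Y$, with offsets $s_Y=1$ and $s_Z=0$.

**Theorem 1.** *There is a stationary process that follows an irreversible ANM on $\mathcal G$, follows an irreversible ANM on $\mathcal H$, and is adjacency faithful to both. The noises can be chosen finite-valued, or with smooth compactly supported densities.*

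No method can tell these two systems apart. If $\mathcal H$ is the truth, the wrong model fits the recorded data with exactly independent residuals. The next proposition shows that the obstacle is the lack of a common alignment, and not the support of the noise.

**Proposition 1.** *Suppose a process follows ANMs on two graphs with the same skeleton and a common alignment. If one of the ANMs is irreversible, the graphs are equal.*

### 4.2 Constraint-based realignment

**Theorem 2.** *All admissible graphs with a given skeleton and given v-structures have a common alignment.*

Under this alignment, every edge on which two such graphs disagree is instantaneous. The constraint-based step can therefore set the clocks so that all remaining ambiguity is of the kind the noise-based step resolves.

**Corollary 1.** *Under adjacency and orientation faithfulness, the recorded distribution determines an alignment of the true graph. If the model is also an irreversible ANM, the recorded distribution determines the graph.*

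To find the alignment by local moves, we use the following theorem.

**Theorem 3 (Meek's conjecture for misaligned time series).** *Let $\mathcal G,\mathcal H$ be admissible and let $\sigma$ be a timing of $\mathcal H$. The following are equivalent.*

- *(a) $\mathcal G\le\mathcal H$.*
- *(b) Whenever $\sigma(u)<\sigma(v)$ and $u\notin\mathrm{Pa}_{\mathcal H}(v)$, the set $\mathrm{Pa}_{\mathcal H}(v)$ d-separates $u$ from $v$ in $\mathcal G$.*
- *(c) Finitely many additions and covered reversals transform $\mathcal G$ into $\mathcal H$ through admissible graphs.*

*At most $r+2a$ moves are needed, where $r$ counts the links of $\mathcal H$ that are reversed in $\mathcal G$, and $a$ counts those absent from its skeleton.*

For graphs with only instantaneous links, this is Chickering's theorem.

Let $\gamma$ be the true maximal lag and let $\Delta=\max_i s_i-\min_i s_i$ for the true offsets.

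> **Algorithm 1: Realign, then run NBCB**
>
> **Input:** the recorded series, a bound $\Gamma\ge\max(1,\gamma+\Delta)$, and independence tests.
>
> 1. Let $\mathcal H$ be the fully connected graph with maximal lag $\Gamma$, oriented by recorded time and any instantaneous order.
> 2. Search the graphs reachable from $\mathcal H$ by covered reversals for an edge $u\to v$ with $X_u\perp\!\!\!\perp X_v\mid X_{\mathrm{Pa}(v)\setminus\{u\}}$. If there is one, replace $\mathcal H$ by that graph without that link, and repeat.
> 3. Compute a common alignment $s$ of the graphs reachable from $\mathcal H$ by covered reversals.
> 4. Shift the series by $s$ and run NBCB, using the maximal lag of the shifted $\mathcal H$.

**Corollary 2.** *Under faithfulness and perfect independence information, step 3 returns an alignment of the true graph. If the model is in any identifiable functional model class, step 4 returns the true graph, shifted by $s$, and hence the true SCG.*

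For example, let the recorded graph consist of $Y_t\to Y_{t+1}$ and $Y_{t+1}\to Z_t$. Pruning along the recorded order $Y_t,Z_t,Y_{t+1}$ leaves
$$Y_t\to Y_{t+1},\qquad Y_t\to Z_t,\qquad Z_t\to Y_{t+1},$$
which shows spurious feedback. The last edge is covered. After reversing it, $Y_t\to Z_t$ can be deleted, and the true graph remains.

### 4.3 Noise-based realignment

The next theorem uses no form of faithfulness. A positive noise density is written $e^{\nu}$.

**Theorem 4.** *Suppose a process follows ANMs on admissible graphs $\mathcal G$ and $\mathcal H$. Then $\mathcal G=\mathcal H$ in each of the following cases.*

- *(i) Both models are linear, and the noises on $\mathcal G$ are non-Gaussian.*
- *(ii) Both models have $C^2$ functions and positive $C^2$ noise densities with $\nu''$ bounded. On $\mathcal G$, each $\nu'$ is unbounded above and below, and $\partial^2f_v/\partial x_u^2\not\equiv0$ for every edge $u\to v$.*
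- *(iii) Both models have real-analytic functions and positive noise densities with $\nu$ real-analytic. No $\nu$ solves a non-trivial homogeneous linear differential equation with constant coefficients. The model on $\mathcal G$ is irreversible.*

Case (ii) includes nonlinear models with Gaussian noise. Case (iii) includes irreversible analytic models with logistic or Student noise, since these log-densities are not entire functions.

In these classes the noise-based step can check the clocks. The data shifted by $s$ follow a model of the class that respects temporal priority exactly when $s$ is an alignment of the true graph. That model then has the true graph.

### 4.4 Complexity analysis

By Theorem 2, graphs with the same skeleton and v-structures differ only by an instantaneous causal order, so there are at most $d!$ of them. Algorithm 1 starts with $O(d^2\Gamma)$ links and deletes one per round. Step 2 therefore uses $O(d!\,d^4\Gamma^2)$ tests. Step 3 is a system of difference constraints, solved by the Bellman–Ford algorithm. For comparison, direct enumeration considers up to $(2\Delta+1)^{d-1}$ offset vectors.

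## 5 Discussion

| Faithfulness assumed | Functional model | Graph identifiable under unknown offsets? |
|---|---|---|
| Adjacency | Irreversible ANM | No (Theorem 1) |
| Adjacency and orientation | Irreversible ANM | Yes (Corollary 1) |
| Full | Any identifiable class | Yes (Corollary 2) |
| None | Classes (i)–(iii) | Yes (Theorem 4) |

The hybrids were designed to avoid orientation faithfulness. The first two rows show that, for general identifiable models, this saving depends on synchronized clocks.

What is identified is the graph on recorded time, and hence the SCG. Every alignment of that graph describes a possible true system, so individual lags are identified only up to the choice of alignment.

The results concern distributions and constant integer offsets. No finite-sample or experimental claim is made. Theorems 1 and 4 also leave one case undecided: general irreversible ANMs with smooth, strictly positive noise densities and no orientation faithfulness. Models that mix Gaussian and logistic noises are an example.

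## 6 Conclusion

Temporal priority cannot simply be removed from the guarantees of NBCB and CBNB. It can be replaced by orientation faithfulness, which yields a valid alignment, or by one of three classes of additive noise models. Both replacements allow feedback. Fractional offsets, drifting clocks and hidden confounders are natural next cases.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Interleave the series as $W_{2t}=Z_t$ and $W_{2t+1}=Y_t$. In both graphs, $n$ and $n'$ are adjacent when $|n-n'|\in\{1,2\}$. In $\mathcal G$, an odd $n$ has the single parent $n-2$, and an even $n$ has parents $n-2,n-1,n+1$. In $\mathcal H$ the parities are exchanged.

Put an independent fair bit on each adjacency and an independent fair sign $r_n$ on each node. Let $a,b,c,e$ be the bits that $n$ shares with $n-2,n-1,n+1,n+2$, respectively. With $\oplus$ denoting addition modulo 2, set
$$W_n=100a+(10b+20c+10bc)+r_n\bigl(1+(c\oplus e)\bigr).$$
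The value of $W_n$ determines $a,b,c,e$ and $r_n$. The law is invariant under $n\mapsto n+1$, which exchanges the two graphs. It therefore suffices to treat $\mathcal G$.

*Additive noise.* The bits on incoming edges are functions of the parents. The sign $r_n$ and the bits on outgoing edges are independent of the non-descendants of $n$. For odd $n$, the noise is $W_n-100a$, a function of these latter variables. For even $n$, the noise is $r_n(1+(c\oplus e))$, which is uniform on $\{\pm1,\pm2\}$ given the non-descendants.

*Adjacency faithfulness.* Two adjacent variables both determine a fair bit that is independent of all other variables. They are therefore dependent given any set of other variables.

*Irreversibility.* Fix an edge $n\to v$ and a set $\mathbb S$ as in Definition 2. Given $W_{\mathbb S}$, the bit shared by $n$ and $v$ is fair. Given also $W_v$, the bits that $n$ shares with $\mathbb S\cup\{v\}$ are known, while its other bits and $r_n$ remain independent and fair. A reversed additive model would make the two conditional laws of $W_n$, one for each value of the shared bit, translates of each other. There are three cases.

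- If $v=n+2$, the shared bit is $e$. The two laws have equal means and disjoint supports, so they are not translates.
- If $v=n+1$, the shared bit is $c$. The set $\mathbb S$ contains the other parents $n-1,n+2$ of $v$, so $b,e$ are known. The variance is $(1+(c\oplus e))^2$, plus $2500$ if $a$ is unknown. It depends on $c$.
- If $v=n-1$, the shared bit is $b$. The set $\mathbb S$ contains the parent $n-2$ of $v$ and omits its child $n+1$. So $a$ is known and $c$ is not. The variance is $(10+5b)^2+5/2$, which depends on $b$.

For the smooth version, add to the $W_n$ i.i.d. variables with a smooth density supported in $(-1/4,1/4)$. The bits can still be decoded, now by smooth functions. All means and variances above change by constants, and the same arguments apply. ∎

### A.2 Proof of Proposition 1

Let the ANM on $\mathcal G$ be irreversible, and let $\sigma$ be a timing of the other graph $\mathcal H$. Shift the series so that the common alignment is zero. If the graphs differ, they disagree on an edge within time slice $0$.

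Start from the set $\mathbb W$ of nodes with time at most $0$. Repeatedly delete a node of slice $0$ that has no child in $\mathbb W$ in either graph. The set $\mathbb W$ stays ancestral in both graphs, and the ends of a disputed edge are never deleted.

When this stops, choose a node $v\in\mathbb W$ of slice $0$ with no $\mathcal G$-child in $\mathbb W$. It has an $\mathcal H$-child in $\mathbb W$. Let $u$ be the $\sigma$-last such child. Then $u\to v$ in $\mathcal G$. Put
$$\mathbb S=\bigl(\mathrm{Pa}_{\mathcal G}(v)\cup\mathrm{Pa}_{\mathcal H}(u)\bigr)\setminus\{u,v\}\subseteq\mathbb W.$$
This set contains no $\mathcal G$-descendant of $v$. In $\mathcal H$, each of its nodes is a parent of $u$, a parent of $v$, or an earlier child of $v$, so it is $\sigma$-earlier than $u$. The $\mathcal H$-noise of $u$ is therefore independent of $(X_v,X_{\mathbb S})$. This contradicts irreversibility. ∎

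### A.3 Proofs of Theorem 2 and Corollary 1

Let $\mathcal C$ be a non-empty class as in the theorem, and let $\mathcal U$ be the union of its members. Call an adjacency *reversible* if both directions occur in $\mathcal U$, and *compelled* otherwise. Let $\mathbb K$ be a connected component of the reversible adjacencies.

*Step 1: no v-structure lies inside $\mathbb K$.* Otherwise choose a finite subset of $\mathbb K$ that contains one and is connected by reversible adjacencies. By K1, the members of $\mathcal C$ induce equivalent DAGs on this subset. Their essential graph is connected by undirected edges, so by K3 it has no directed edge. But the edges of a v-structure are directed in it.

*Step 2: $|\mathbb K|\le d$.* Otherwise $\mathbb K$ contains $x$ and $T^{-k}x$ for some $k>0$, so $T^k\mathbb K=\mathbb K$. Concatenate the successive backward translates of a path in $\mathbb K$ from $x$ to $T^{-k}x$. This gives a connected set $\mathbb C\subseteq\mathbb K$ whose times are bounded above but not below.

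Let $\mathbb B$ consist of $\mathbb C$ and its skeleton neighbours in $\mathbb K$. Its times are bounded above, so $\mathbb B\ne\mathbb K$. There is thus a reversible adjacency $p-q$ with $p\in\mathbb B$ and $q\in\mathbb K\setminus\mathbb B$. The node $q$ has no neighbour in $\mathbb C$. Hence $p$ lies outside $\mathbb C$ and has a neighbour in it.

Choose a member of $\mathcal C$ containing $q\to p$. For $z\in\mathbb C$, take a shortest skeleton path from $p$ to $z$ inside $\mathbb C\cup\{p\}$ and prefix it with $q$. This path is chordless, so by Step 1 it has no collider. It is therefore directed from $q$ to $z$. So $q$ has descendants at arbitrarily early times, contradicting admissibility.

*Step 3: the alignment.* On a shortest directed path in $\mathcal U$, a compelled edge $u\to v$ is never followed by a reversible edge $v-w$. If it were, one member would contain $u\to v\leftarrow w$ and another $u\to v\to w$. Since their v-structures agree, $u$ and $w$ would be adjacent. The second member would then contain the shortcut $u\to w$.

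A shortest path thus consists of at most $d-1$ reversible edges followed by compelled edges. The compelled edges increase a timing of any fixed member. Hence directed paths in $\mathcal U$ can end only a bounded time before they start.

Let $\lambda(v)$ be the largest recorded time of an ancestor of $v$ in $\mathcal U$. It is finite, it does not decrease along edges of $\mathcal U$, and $\lambda(Tv)=\lambda(v)+1$. So $s_i=\lambda(i,0)$ is a common alignment. ∎

*Proof of Corollary 1.* Non-adjacent variables are independent given the parents of the later one in a timing. Adjacency faithfulness therefore determines the skeleton, and orientation faithfulness then determines the v-structures. Apply Theorem 2 and Proposition 1. ∎

### A.4 Two lemmas

**Lemma 1.** *A covered reversal preserves admissibility, the skeleton, the v-structures and the d-separations.*

*Proof.* Let $u\to v$ be covered. Its ends have different numbers of parents, so they lie in different series. Lower a timing on the series of $v$ until $v$ comes just before $u$. Edges inside or leaving that series still increase. The parents of $v$ other than $u$ are parents of $u$, so they still precede $v$. This gives a timing of the reversed graph.

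Both $u$ and $v$ are adjacent to all their common parents. Hence the reversed edge belongs to no v-structure, before or after the move. Apply K1. ∎

Given an admissible $\mathcal G$ and any timing $\sigma$, let $\mathbb A_v$ be the set of $\mathcal G$-ancestors of $\{u:\sigma(u)\le\sigma(v)\}$. The next lemma replaces the choice of a sink.

**Lemma 2 (Pivot edge).** *If $\sigma$ is not a timing of $\mathcal G$, then $\mathcal G$ has an edge $y\to c$ with the following properties, where $\mathbb F=\mathrm{Fa}(y)\cup\mathrm{Fa}(c)$.*

1. *The node $y$ is the $\sigma$-last node of $\mathbb F$.*
2. *The node $c$ is the first child of $y$ in some timing $\tau$ of $\mathcal G$.*
3. *Every $\mathbb A_v$ that contains $y$ or $c$ contains $\mathbb F$.*

*Proof.* Let $\tau_0$ be a timing of $\mathcal G$. Since $\sigma-\tau_0$ is bounded, each node $u$ has a $\sigma$-first descendant $m(u)$, and each $\mathbb A_v$ has a $\sigma$-last node. We have
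$$\mathbb A_v=\{u:\sigma(m(u))\le\sigma(v)\},\qquad m(Tu)=Tm(u).$$
Moreover, $\sigma\circ m$ does not decrease along edges. For small $\varepsilon>0$, the map
$$\tau=(1-\varepsilon)\,\sigma\circ m+\varepsilon\tau_0$$
is a timing of $\mathcal G$ that sorts nodes by $\sigma\circ m$ and breaks ties by $\tau_0$. This holds because $\sigma\circ m-\tau_0$ is bounded and distinct values of $\sigma$ are uniformly separated.

Choose an edge $u\to w$ with $\sigma(w)<\sigma(u)$. Let $y$ be the $\sigma$-last node of $\mathbb A_w$. Then
$$\sigma(y)\ge\sigma(u)>\sigma(w)\ge\sigma(m(y)).$$
So $m(y)\neq y$, and some child of $y$ has the same value of $m$. The $\tau$-first child $c$ of $y$ therefore satisfies $m(c)=m(y)$. This gives properties 2 and 3. In particular $\mathbb F\subseteq\mathbb A_w$, which gives property 1. ∎

### A.5 Proofs of Theorem 3 and Corollary 2

Additions create no d-separation, so Lemma 1 gives (c)⇒(a). The separations in (b) hold in $\mathcal H$, so (a)⇒(b).

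Let $\mathcal M_v$ be the moral graph of $\mathcal G$ on $\mathbb A_v$. By K2, condition (b) says that $\mathrm{Pa}_{\mathcal H}(v)$ separates $v$ from the other $\sigma$-earlier nodes in $\mathcal M_v$. Cutting a path at its first $\sigma$-earlier node shows that this is equivalent to:

> (∗) If a walk in $\mathcal M_v$ goes from $v$ to a $\sigma$-earlier node $u$, and all its interior nodes are $\sigma$-later than $v$, then $u\in\mathrm{Pa}_{\mathcal H}(v)$.

Assume (b). It implies that the skeleton of $\mathcal G$ is contained in that of $\mathcal H$. We prove (c), with the bound, by induction on $r+2a$. If $r=0$, then $\mathcal G\subseteq\mathcal H$ and we add the missing links. Otherwise take $y,c,\mathbb F,\tau$ from Lemma 2.

*The moves.* Add links until $\mathrm{Pa}(y)=\mathbb F\setminus\{y,c\}$ and $\mathrm{Pa}(c)=\mathbb F\setminus\{c\}$. To check admissibility, note that $y$ and $c$ lie in different series, since $\sigma$ and $\tau$ order them differently. Raise $\tau$ on the series of $y$ until $y$ comes just before $c$. By property 2, the old edges still increase. A parent of $c$ in another series than $y$ precedes $y$. So does any other parent of $c$ in the series of $y$, by property 1. All added edges therefore increase as well.

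The edge $y\to c$ is now covered. Reverse its link and call the result $\mathcal G'$.

*Condition (∗) is preserved.* Write $y_k,c_k,\mathbb F_k$ for the translates under $T^k$. Only the families of the nodes $y_k$ and $c_k$ have changed, and their new families lie in $\mathbb F_k$. By property 3, each $\mathbb A_v$ is still ancestral in $\mathcal G'$. It therefore contains the corresponding set of $\mathcal G'$-ancestors, and it suffices to check (∗) in the moral graph of $\mathcal G'$ on $\mathbb A_v$.

An edge of this moral graph that is not in $\mathcal M_v$ joins two nodes $p,q\in\mathbb F_k\setminus\{y_k\}$, with $\mathbb F_k\subseteq\mathbb A_v$. Both are adjacent to $y_k$ in $\mathcal M_v$.

Suppose $p-q$ lies on a walk as in (∗). One of its ends is $v$ or is $\sigma$-later than $v$. By property 1, $\sigma(y_k)>\sigma(v)$. Replace $p-q$ by $p-y_k-q$. Doing this for every new edge gives a walk of the same kind in $\mathcal M_v$, whose endpoint is in $\mathrm{Pa}_{\mathcal H}(v)$. So $\mathcal G'$ satisfies (∗).

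*Counting.* The added links thus lie in the skeleton of $\mathcal H$. Each addition lowers $a$ by one and raises $r$ by at most one. The reversal lowers $r$ by one, because $\sigma(c)<\sigma(y)$. Every move lowers $r+2a$, which completes the induction. ∎

*Proof of Corollary 2.* Moral neighbours in the true graph $\mathcal G$ differ by at most $\gamma$ in true time, and so by at most $\gamma+\Delta$ in recorded time. For the initial order, the endpoint of a walk in (∗) is therefore at most $\Gamma$ recorded steps before $v$. Hence $\mathcal G\le\mathcal H$ after step 1.

Covered reversals preserve this relation. So does a deletion of $u\to v$ in step 2. For an earlier non-parent $w$, the independences
$$X_v\perp\!\!\!\perp X_w\mid X_{\mathrm{Pa}(v)},\qquad X_v\perp\!\!\!\perp X_u\mid X_{\mathrm{Pa}(v)\setminus\{u\}}$$
give $X_v\perp\!\!\!\perp (X_u,X_w)\mid X_{\mathrm{Pa}(v)\setminus\{u\}}$ by contraction. Faithfulness and stationarity then give (b) for the smaller graph.

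When step 2 stops, take a sequence of moves from $\mathcal G$ to $\mathcal H$. Suppose it contains an addition, and that the last one adds $u\to v$ to $\mathcal G_1$, giving $\mathcal G_2$. Then $\mathcal G_2$ is reachable from $\mathcal H$ by covered reversals. The set $\mathrm{Pa}_{\mathcal G_2}(v)\setminus\{u\}$ d-separates $u$ from $v$ in $\mathcal G_1$, and hence in $\mathcal G$. Step 2 would not have stopped.

So $\mathcal G$ is among the graphs of step 3. They have a common alignment by Lemma 1 and Theorem 2. Shifting by it restores temporal priority and only relabels the structural equations, so K5 applies. ∎

### A.6 Proof of Theorem 4

Write the models as $X_v=f_v+\xi_v$ on $\mathcal G$ and $X_v=g_v+\eta_v$ on $\mathcal H$, with timings $\tau_0$ and $\sigma$. Where they exist, the noise log-densities are $\nu_v$ and $\mu_v$. We use two facts.

**(F1)** If $A$ is independent of $B$ and also of $A+B$, then $A$ is constant. Indeed, the characteristic functions satisfy $\varphi_B=|\varphi_A|^2\varphi_B$, so $|\varphi_A|=1$ near zero.

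**(F2)** In all three cases, if the graphs have a common timing, they are equal. Indeed, $f_v-g_v$ is then independent of $\xi_v$ and of $\eta_v=\xi_v+(f_v-g_v)$, so it is almost surely constant by (F1). In case (i), a non-trivial linear combination of variables is not constant, because its last variable contributes an independent noise. In cases (ii) and (iii), every finite set of variables has a positive density, by induction along a timing, and the functions are continuous. So $f_v$ and $g_v$ have the same arguments.

**Case (i).** Fix $v$ and let $w$ be the $\tau_0$-last node of $\mathrm{Fa}_{\mathcal H}(v)$. Then $\eta_v=\rho\xi_w+R$, with $\rho\ne0$ and $R$ independent of $\xi_w$.

The noise $\xi_w$ is itself a finite linear combination of variables. Substitute the equations of $\mathcal H$ until only variables $\sigma$-earlier than $v$ remain. This gives $\xi_w=\rho'\eta_v+R'$, where $R'$ involves only those variables and noises $\sigma$-later than $v$. Hence
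$$\eta_v=\rho\xi_w+R\qquad\text{and}\qquad R'=(1-\rho\rho')\xi_w-\rho'R$$
are independent. By K4, $\rho\rho'=1$. So $R$ is independent of $\rho\xi_w+R$, and is constant by (F1).

If $w\neq v$, then $X_w=f_w+\xi_w$ is independent of $\eta_v$, and hence of $\xi_w$. This contradicts (F1). So $w=v$ for every $v$, which means that $\tau_0$ is a timing of $\mathcal H$. Apply (F2).

**Case (ii).** By (F2), we may assume that $\sigma$ is not a timing of $\mathcal G$. Take $y,c,\mathbb F$ from Lemma 2 and put $\mathbb S=\mathbb F\setminus\{y,c\}$. By property 2, $\mathbb S$ contains no $\mathcal G$-descendant of $y$. The density of $X_y$ at $x$, given $X_c=x'$ and $X_{\mathbb S}=z$, is therefore proportional to $e^{L}$, where
$$L=\nu_y\bigl(x-f_y(z)\bigr)+\nu_c\bigl(x'-f_c(x,z)\bigr).$$

By property 1, $\eta_y$ is independent of $(g_y,X_c,X_{\mathbb S})$. The same conditional density thus equals
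$$\int e^{\mu_y(x-m)}\,Q_{x',z}(dm),$$
where $Q_{x',z}$ is the conditional law of $g_y$.

Choose $C$ with $\mu_y''\ge-C$. Each function $x\mapsto e^{Cx^2/2+\mu_y(x-m)}$ is log-convex. By Hölder's inequality, so is their mixture. It is finite almost everywhere, hence finite and continuous everywhere. Consequently $\partial_x^2L\ge-C$ for almost every $(x',z)$. By full support and continuity, this holds for all $(x,x',z)$.

On the other hand, with $e=x'-f_c(x,z)$,
$$\partial_x^2L=\nu_y''\bigl(x-f_y(z)\bigr)+\nu_c''(e)(\partial_xf_c)^2-\nu_c'(e)\,\partial_x^2f_c .$$
Fix $(x,z)$ with $\partial_x^2f_c\ne0$ and vary $x'$. The first two terms are bounded and the last is unbounded below. This is a contradiction.

**Case (iii).** Put $\ell_v=\nu_v(x_v-f_v)$ and $h_v=\mu_v(x_v-g_v)$. We first show that, for every node $u$,
$$\sum_{v:\,u\in\mathrm{Fa}_{\mathcal G}(v)}\partial_u\ell_v=\sum_{v:\,u\in\mathrm{Fa}_{\mathcal H}(v)}\partial_uh_v.\tag{1}$$
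Let $\mathbb W$ be the union of all families, in either graph, that contain $u$. Let $\mathbb I\supseteq\mathbb W$ be a finite $\tau_0$-interval. The density of $X_{\mathbb I}$ given its $\mathcal G$-parents outside $\mathbb I$ is $\exp\sum_{v\in\mathbb I}\ell_v$. The density of $X_u$ given all these other variables is thus proportional to $\exp\sum_{v:\,u\in\mathrm{Fa}_{\mathcal G}(v)}\ell_v$.

This expression involves only $x_{\mathbb W}$, so it also gives the density of $X_u$ conditional on $X_{\mathbb W\setminus\{u\}}$. The same holds for $\mathcal H$. Logarithmic differentiation, full support and continuity give (1).

Let $\mathbb D$ be the set of nodes whose parents differ in the two graphs, and suppose it is non-empty. For $v\notin\mathbb D$ we have $\ell_v=h_v$, so these terms cancel in (1). Let $\mathbb F$ be a family of maximal size among the $\mathcal G$- and $\mathcal H$-families of nodes in $\mathbb D$. Take $u\in\mathbb F$ and differentiate (1) once in each other variable of $\mathbb F$. By maximality, only terms with family exactly $\mathbb F$ can survive. By acyclicity, each side has at most one such term.

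Such a term is not identically zero. If $\mathbb F=\mathrm{Fa}_{\mathcal G}(c)$ has size $k$, the term is
$$\pm\,\nu_c^{(k)}(x_c-f_c)\prod_{p\in\mathrm{Pa}_{\mathcal G}(c)}\partial_pf_c+\sum_{1\le j<k}\nu_c^{(j)}(x_c-f_c)\,b_j ,$$
where the $b_j$ depend only on the parents. By analyticity, the product is non-zero at some point. If the term vanished there for all $x_c$, then $\nu_c$ would solve an excluded differential equation. The same argument applies to $\mathcal H$.

Both sides therefore have such a term, so $\mathbb F=\mathrm{Fa}_{\mathcal G}(c)=\mathrm{Fa}_{\mathcal H}(c')$ with $c,c'\in\mathbb D$. By the definition of $\mathbb D$, $c\neq c'$. Then $c'\to c$ is an edge of $\mathcal G$. With $\mathbb S=\mathrm{Pa}_{\mathcal G}(c)\setminus\{c'\}$, the noise $X_{c'}-g_{c'}(X_c,X_{\mathbb S})$ is independent of $(X_c,X_{\mathbb S})$. This contradicts irreversibility. ∎
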